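\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opT}{\mathsf{T}}
\newcommand{\opP}{\mathsf{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\title{On Bounding Adversarial Counterfactual Error in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent whose observations are corrupted can lose much of
its value. Belaire, Sinha and Varakantham measure this loss by the Adversarial
Counterfactual Error (ACoE) and train against a surrogate, Cumulative ACoE
(C-ACoE). Their main theorem places the two quantities within
$\gamma K\Xi/(1-\gamma)$ of each other, where $K$ bounds the unperturbed value
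and $\Xi$ bounds the one-step discrepancy in total variation. We prove this
theorem, with the same constant and for history-dependent policies, from one
identity and two elementary inequalities. The proof does not unroll a recursion,
construct a second model or invert an operator. Its ingredients are classical
and come from proofs of the simulation lemma. The same identity yields the
Wasserstein form of the theorem, and a two-state example shows that the total
variation bound is attained.
\end{abstract}

\section{Introduction}

Small perturbations of the input can severely degrade a policy learned by deep
reinforcement learning (RL) \citep{huang,zhang}. A defender facing such
perturbations does not know the true state, so its return depends on a belief.
\citet{belaire} define ACoE as the gap between the unperturbed value of the
observed state and the value of this belief. They base their algorithms on
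C-ACoE, which accumulates gaps in immediate reward only. The substitution is
justified by their Theorem~3.2, which bounds the difference between the two.

The original proof derives a one-sided inequality for ACoE, expands it along an
infinite trajectory of observations and beliefs, recognizes C-ACoE in the
resulting series, and repeats the argument for the other side. The expansion can
be avoided. C-ACoE and the belief value evolve under the same dynamics, and their
rewards add up to the unperturbed reward. All rewards therefore cancel from the
quantity to be bounded, and one compares two averages of a single function.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We give a self-contained proof of the C-ACoE bound in two displayed lines,
which handle both signs at once.
\item We show that the bound is attained, and make precise how its constant $K$
must be read when the policy has memory.
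\item We recover the Wasserstein bound of \citet[Theorem~A.1]{belaire} without
using the convexity or the triangle inequality of that distance.
\end{itemize}

\section{Related work}

\noindent\textbf{Perturbed Observations}:
\citet{zhang} formalize attacks on observations and bound their effect using
total variation. Against a fixed adversary, the defender faces a partially
observable Markov decision process, which can be described through beliefs
\citep{kaelbling}. The definitions and both theorems below are due to
\citet{belaire}. Theirs are the only earlier proofs of these statements that we
know of.

\medskip
\noindent\textbf{Simulation Lemmas}:
The closest general result is the simulation lemma \citep{kearns}, which compares
the values of one policy in two models. It has two standard short proofs. That of
\citet{jiang}, reproduced in \citet[Appendix~A]{lobel}, inserts a cross term,
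centers the value function, applies H\"older's inequality and solves for the
supremum norm of the error. That of \citet[Chapter~2]{agarwal} writes the error
through the inverse of $\mathrm{Id}-\gamma P$, for a transition matrix $P$, and
bounds the norm of this inverse. We borrow from the latter the inequality
$(1-\gamma)\|f\|\le\|f-\gamma Pf\|$ and apply it directly to the definition of
C-ACoE. \citet{lobel} obtain the optimal bound in terms of the reward range by
tracking the overlap of state distributions over time. Their bound does not
involve $K$ and does not give the present one when $K$ is small.

\medskip
\noindent\textbf{Value-Dependent Model Error}:
It is well known that two transition laws need to be compared only on a value
function; see the discussion in \citet{pires}. \citet{muller} and \citet{bozkurt}
control such comparisons by probability metrics. Our use of one identity for both
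total variation and Wasserstein distance follows that practice.

\section{ACoE and Its Cumulative Surrogate}

As in \citet{belaire}, the states $s\in\cS$ and the actions are discrete,
$T(s'\mid s,a)$ is the transition law, $R(s,a)\in[0,1]$ is the reward, and
$0\le\gamma<1$. An \emph{information state} $I$ is a history of observations and
actions, ending in the current observation $s_o\in\cS$. Fix a policy $\pi$, write
$a=\pi(I)$, and let $Io$ denote $I$ followed by the action $a$ and the
observation $o$. Randomized policies are covered in Appendix~\ref{app}.

\medskip
\noindent\textbf{Unperturbed value, $V$:}
Without an adversary, the next observation has law $T(\cdot\mid s_o,a)$. The
expected discounted reward from any information state satisfies
\begin{equation}\label{eq:V}
V=R(s_o,a)+\gamma\,\opT V,
\qquad\text{where}\quad (\opT f)(I)=\sum_o T(o\mid s_o,a)\,f(Io).
\end{equation}

\noindent\textbf{Value under attack, $U$:}
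The adversary reports the true state $s'$ as $o$ with probability
$\nu(o\mid s')$. For a belief $b$ over true states, put
\[
R(b,a)=\sum_s b(s)R(s,a),\qquad
P_o(o\mid b,a)=\sum_{s,s'}b(s)\,T(s'\mid s,a)\,\nu(o\mid s').
\]
After $o$ is seen, the belief becomes
$b'(s')\propto\nu(o\mid s')\sum_s b(s)T(s'\mid s,a)$. Fix any starting
information state and belief. Let $\cI$ be the set of information states reached
from there with positive probability under attack, including the start. Each
$I\in\cI$ determines its own $s_o$, $b$ and $a$. On $\cI$, the expected
discounted reward under attack satisfies
\begin{equation}\label{eq:U}
U=R(b,a)+\gamma\,\opP U,
\qquad\text{where}\quad (\opP f)(I)=\sum_o P_o(o\mid b,a)\,f(Io).
\end{equation}
Terms of weight zero are omitted, so $\opP f$ is an average of values of $f$ on
$\cI$.

\begin{definition}[\citealp{belaire}]
ACoE is $V-U$. C-ACoE is the expected discounted sum of $R(s_o,a)-R(b,a)$ under
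attack, given recursively by
\begin{equation}\label{eq:delta}
\delta=R(s_o,a)-R(b,a)+\gamma\,\opP\delta .
\end{equation}
\end{definition}

The functions $V$, $U$ and $\delta$ are bounded in absolute value by
$1/(1-\gamma)$, and $V\ge0$. \citet{belaire} suppress the history and write them
as $V(s_o)$, $U(b)$ and $\delta(s_o,b)$. With the history restored, their
constant $\max_s V(s)$ is
\[
K=\sup\{V(Is): I\in\cI,\ s\in\cS\}.
\]
For a memoryless policy this is just the largest state value. Total variation
has the usual normalization, $TV(p,q)=\sum_o(p(o)-q(o))^+=\sum_o(q(o)-p(o))^+$.

\begin{theorem}[{\citealp[Theorem~3.2]{belaire}}]\label{thm:main}
Suppose that $TV\big(T(\cdot\mid s_o,a),P_o(\cdot\mid b,a)\big)\le\Xi$ at every
$I\in\cI$. Then, everywhere on $\cI$,
\[
|V-U-\delta|\le\frac{\gamma K\Xi}{1-\gamma}.
\]
\end{theorem}

The original statement assumes the total variation bound for every action; only
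the actions played by $\pi$ are needed. The proof is in Appendix~\ref{app}. It
observes that applying $\mathrm{Id}-\gamma\opP$ to $V-U-\delta$ leaves only
$\gamma(\opT V-\opP V)$, which has size at most $\gamma K\Xi$. The appendix also
proves the Wasserstein form of the theorem and the following complement.

\begin{proposition}\label{prop:tight}
For all $\gamma,\Xi\in(0,1)$, there is a problem with two states, one action and
$K=1$ in which the bound of Theorem~\ref{thm:main} is attained.
\end{proposition}

\section{Discussion and Limitations}

Compared with the original proof, ours has no expansion along trajectories, no
remainder to send to zero, no series to identify with $\delta$, and no second
pass for the lower bound. It also shows where $V\ge0$ is used: H\"older's
inequality alone would give $2K\Xi$ for the one-step error.

One could also reach the theorem through the simulation lemma. That route builds
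a second model on histories, identifies $U+\delta$ as its value function, and
reruns one of the standard proofs with $K$ in place of $1/(1-\gamma)$. Our proof
omits the reduction, along with the centering of the first standard proof and the
inversion of the second. The saving over this route is modest. The underlying
contraction is the same, and we claim a shorter derivation of this theorem, with
no new technique for comparing models.

Finally, the theorem concerns the C-ACoE of Eq.~\eqref{eq:delta}, with Bayesian
beliefs. Like the original, it does not measure the further error introduced by
the approximate beliefs used in training.

\appendix
\section{Proofs and Further Results}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e=V-U-\delta$, and let $\|\cdot\|$ be the supremum norm on $\cI$. By
Eqs.~\eqref{eq:U} and~\eqref{eq:delta}, and then Eq.~\eqref{eq:V},
\[
e-\gamma\opP e\;=\;V-\gamma\opP V-R(s_o,a)\;=\;\gamma(\opT V-\opP V).
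\]
Since $\opP$ is an average, $\|\opP e\|\le\|e\|<\infty$. Hence
\begin{equation}\label{eq:chain}
(1-\gamma)\|e\|\;\le\;\|e-\gamma\opP e\|\;=\;\gamma\|\opT V-\opP V\|
\;\le\;\gamma K\Xi .
\end{equation}
The last step holds because $(\opT V-\opP V)(I)$ is a linear combination of the
numbers $V(Io)\in[0,K]$ whose positive coefficients sum to at most $\Xi$ and
whose negative coefficients sum to at least $-\Xi$.
\end{proof}

For a randomized policy, average the rewards and the two operators over
$a\sim\pi(I)$, and let the supremum defining $K$ run over these actions too. The
proof is unchanged, since its last step holds for each action separately.

Total variation enters only in that last step. Replacing it gives the Wasserstein
bound. Here $\cS\subset\mathbb{R}^d$, and $W_1(p,q)$ is the infimum of
$E\|X-Y\|_\infty$ over couplings of $X\sim p$ and $Y\sim q$. As in
\citet{belaire}, the adversary moves each state by at most $\epsilon$, and each
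belief is supported within $\epsilon$ of the current observation. (After the
start, the second property follows from the first by the belief update.)

\begin{theorem}[{\citealp[Theorem~A.1]{belaire}}]\label{thm:wass}
Suppose that $o\mapsto V(Io)$ is $L$-Lipschitz for each $I\in\cI$, and that
$W_1\big(T(\cdot\mid s,a),T(\cdot\mid\tilde s,a)\big)\le\xi$ for all $a$ whenever
$\|s-\tilde s\|_\infty\le\epsilon$. Then, everywhere on $\cI$,
\[
|V-U-\delta|\le\frac{\gamma L(\xi+\epsilon)}{1-\gamma}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:wass}]
We have $(\opP V)(I)=E[V(Io)]$, where $s\sim b$, $s'\sim T(\cdot\mid s,a)$ and
$o\sim\nu(\cdot\mid s')$. Replacing $o$ by $s'$ changes this expectation by at
most $L\epsilon$. Next, for each $s$ in the support of $b$, replace the law of
$s'$ by $T(\cdot\mid s_o,a)$. This changes the expectation by at most $L\xi$,
because $|E[V(IX)]-E[V(IY)]|\le L\,E\|X-Y\|_\infty$ for every coupling. The
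result of both replacements is $(\opT V)(I)$. Thus
$\|\opT V-\opP V\|\le L(\xi+\epsilon)$, which we use as the last step of
Eq.~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\cS=\{0,1\}$ and $R(s,a)=s$, and let every transition lead to state $0$.
Then $V(s)=s$ and $K=1$. Whatever the true state, the adversary reports $1$ with
probability $\Xi$ and $0$ otherwise. The total variation distance in the
hypothesis is then $\Xi$ for every observation and belief. Start with observation
$0$ and the belief concentrated on $0$. The belief never changes, so at the start
$V=U=0$ and $\delta=\sum_{t\ge1}\gamma^t\,\Xi=\gamma\Xi/(1-\gamma)$.
\end{proof}

A variant shows why $K$ must range over histories when the policy has memory.
Keep the same transitions, adversary and start, but take actions $\{0,1\}$ and
$R(s,a)=a$. Let the policy play $0$ at time $0$ and copy its current observation
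afterwards. Its unperturbed value at time $0$ is zero from both states, yet
$\delta=0$ and $U=\gamma\Xi/(1-\gamma)$ at the start. The bound would therefore
fail if $K$ were the maximum over initial states alone.

\end{document}
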